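# An optimal Berry–Esseen bound for independence tests based on regularized canonical correlation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear statistics of the sample canonical correlation coefficients of two independent random vectors whose dimensions are comparable to the sample size $n$. Ridge regularization is allowed on either side or on both. The statistic is centered and scaled by quantities computed from the two marginal sample spectra. We prove that it is then within $O(1/n)$ of the standard normal law in Kolmogorov distance, and that this order is optimal. The bound requires sixteen moments, but no Gaussian fourth moment, sparsity or sample splitting. Without a rate, the normal limit holds with four moments on one side and two on the other.

## 1. Introduction

Many data sets record two blocks of variables, $\mathbf x\in\mathbb R^{p_1}$ and $\mathbf y\in\mathbb R^{p_2}$, on the same $n$ units, with $p_1$ and $p_2$ of the order of $n$. Before modeling the blocks separately, one would like to test

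$$\mathbb H_0:\ \mathbf x\text{ and }\mathbf y\text{ are independent}.\tag{1.1}$$

Canonical correlation analysis supplies natural statistics for (1.1). Let $X$ and $Y$ be the $p_1\times n$ and $p_2\times n$ data matrices. We treat uncentered and centered data together. In the first case let $N=n$ and $J=I_n$. In the second let $N=n-1$, and let the columns of the $n\times N$ matrix $J$ be an orthonormal basis of $\mathbf 1^\perp$. Put $A_{xy}=n^{-1}XJJ^TY^T$, and define $A_{xx},A_{yy}$ likewise. For $t_1,t_2\ge0$, the squared regularized canonical correlation coefficients $r_i^2\in[0,1]$ are the eigenvalues of

$$T=(A_{xx}+t_1I)^{-1}A_{xy}(A_{yy}+t_2I)^{-1}A_{xy}^T,$$

where singular matrices are inverted in the Moore–Penrose sense. Our object is

$$L=\sum_{i=1}^{p_1}\phi(r_i^2).\tag{1.2}$$

Yang and Pan [18, Theorems 2.2 and 2.3] proved central limit theorems (CLTs) for $L$ when $t_2=0$, $\phi$ is analytic, and the variables generating $\mathbf x$ have fourth moment $3$. For $t_1>0$ their centering depends on the unknown covariance matrix of $\mathbf x$. To obtain a test, they either assume sparsity and seventeen moments, or divide the sample and estimate the population spectrum. No rate of convergence is given.

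We normalize $L$ by its mean and variance under a random rotation of one sample relative to the other. Both are functions of the eigenvalues of $A_{xx}$ and $A_{yy}$. Our main result is that the normalized statistic has Kolmogorov distance $O(1/n)$ from $N(0,1)$, whatever the skewness and kurtosis of the data. This order cannot be improved even for Gaussian data. We also prove the normal limit under the moment assumptions of [18], with the fourth moment only required to be finite.

The proof has two parts. First, the centering and the variance are exactly unbiased as soon as *one* of the samples is Gaussian. We therefore interpolate to the Gaussian law in both samples. The leading terms then involve derivatives in both samples, and a bound of Mingo and Speicher [13] shows that they are $O(1/n)$. Second, we prove a Berry–Esseen theorem for smooth functions of a random matrix which is general enough to absorb the random scale.

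Several ingredients are borrowed. Random rotations as a reference distribution are familiar from rotation tests [9]. The interpolation is that of [11], and it was combined with a smooth cutoff in [18]. The Stein argument follows [4, 8], with the monotonicity device of [14]. The use of the operator norm of the Hessian comes from [5].

We mention some related work. The limiting spectrum of classical canonical correlations is due to Wachter [17], and for Gaussian data the CLT follows from [19]. Bao, Hu, Xu and Zhang [2] proved a CLT for block correlation matrices, which include the case $t_1=t_2=0$. They assume continuous distributions with $4+\epsilon$ moments and show that the fourth cumulant does not enter. They treat neither regularization nor rates. Li [10] combines a ridge with principal components. That paper proves a normal limit for a trace with a fixed number of components, and a Tracy–Widom limit for the largest root when this number is proportional to $n$. It also stresses the difficulty of estimating the normalization in [18].

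Kolmogorov rates for linear spectral statistics are known for the classical unitary ensembles [3], for Wigner matrices up to a factor $n^\epsilon$ [1], and for sample covariance matrices with order $n^{-1/2+\epsilon}$ [7]. We know of no earlier rate for canonical correlations of non-Gaussian data in this regime, even without regularization.

Section 2 states the main results. Section 3 gives the trace test in closed form, and Section 4 approximates its power. The proofs are in Appendix A, and the general Berry–Esseen theorem is in Appendix B.

## 2. Methodology and theory

Fix $K\ge2$. A *standardized* variable is real, with mean $0$ and variance $1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

**Assumption 1.** $X=\Sigma_1^{1/2}W$ and $Y=\Sigma_2^{1/2}V$, where $\Sigma_1,\Sigma_2$ are positive definite. The matrices $W$ and $V$ are independent, and each has i.i.d. standardized entries.

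**Assumption 2.** For each $i=1,2$, at least one of the following holds:

(i) $p_i\le Kn$ and $\|\Sigma_i\|\le Kt_i$;

(ii) $p_i\le(1-1/K)n$.

**Assumption 3.** $\|\phi\|_{C^9[0,1]}\le K$ and, without loss of generality, $\phi(0)=0$.

**Assumption 4.** $\mathbb EW_{11}^{16}\le K$ and $\mathbb EV_{11}^{16}\le K$.

**Remark 1.** In case (ii), $\Sigma_i$ and $t_i\ge0$ are arbitrary. The ridge parameters may depend on $n$, and the entries may be discrete. Neither $p_i/n$ nor the spectrum of $\Sigma_i$ has to converge.

Define the $N\times N$ matrices

$$P_x=n^{-1}J^TX^T(A_{xx}+t_1I)^{-1}XJ,\qquad P_y=n^{-1}J^TY^T(A_{yy}+t_2I)^{-1}YJ .$$

The matrices $T$ and $P_xP_y$ have the same nonzero eigenvalues. Hence $L=L(I)$, where

$$L(O)=\operatorname{tr}\phi\big(P_x^{1/2}OP_yO^TP_x^{1/2}\big),\qquad O\in SO(N).$$

Let $\mathbb E_O$ denote integration against Haar measure with the data held fixed, and set

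$$\hat\mu=\mathbb E_OL(O),\qquad \hat\sigma^2=\operatorname{Var}_OL(O),\qquad R_n=\frac{L-\hat\mu}{\hat\sigma},\tag{2.1}$$

with $R_n=0$ if $\hat\sigma=0$. Both $\hat\mu$ and $\hat\sigma$ depend on the data only through the eigenvalues of $A_{xx}$ and $A_{yy}$. For a random variable $U$, put $d_K(U)=\sup_x|\mathbb P(U\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

**Theorem 2.1.** *Under Assumptions 1–4 there is a constant $C$, depending only on $K$, with the following properties.*

*(a) If $\mathbb E\hat\sigma^2\ge1/K$, then*
$$d_K(R_n)\le \frac Cn .$$

*(b) If $\operatorname{Var}L>0$, then*
$$d_K\Big(\frac{L-\mathbb EL}{\sqrt{\operatorname{Var}L}}\Big)\le\frac{C}{n\operatorname{Var}L}.$$

The next result shows that the order is exact. Write $\mathring P=P-N^{-1}(\operatorname{tr}P)I$.

**Theorem 2.2.** *In addition to Assumptions 1, 2 and 4, let $W$ be Gaussian and $\phi(x)=x$. Suppose that $N^{-1}\operatorname{tr}\mathring P_x^k$ and $N^{-1}\operatorname{tr}\mathring P_y^k$ converge in probability to nonzero constants for $k=2,3$. Then $\liminf_n n\,d_K(R_n)>0$.*

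For example, if $t_1=t_2=0$ and $p_i/n\to c_i\in(0,1)\setminus\{1/2\}$, these constants are $c_i(1-c_i)$ and $c_i(1-c_i)(1-2c_i)$.

Far fewer moments suffice when no rate is wanted.

**Theorem 2.3.** *In addition to Assumptions 1–3, suppose that the laws of $W_{11}$ and $V_{11}$ do not depend on $n$, and that $\mathbb EW_{11}^4<\infty$. Let $\xi\sim N(0,1)$ be independent of the data. Then, for every bounded continuous $h$,*
$$\mathbb Eh(L-\hat\mu,\hat\sigma^2)-\mathbb Eh(\hat\sigma\xi,\hat\sigma^2)\to0 .$$
*In particular, $R_n$ converges weakly to $N(0,1)$ if $\mathbb P(\hat\sigma^2\ge1/K)\to1$.*

**Remark 2.** Joint limits for several test functions follow by the Cramér–Wold device. If $t_1=t_2=0$, then $\hat\mu$ and $\hat\sigma^2$ are the exact mean and variance of $L$ for Gaussian data, outside an event of exponentially small probability. For $t_1>0$, the centering $\hat\mu$ is random and differs from that of [18]. Theorem 2.1(b) is the version with deterministic centering.

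**Remark 3.** We do not claim that sixteen moments or nine derivatives are minimal. Functions singular at $1$, such as $\log(1-x)$, are not covered. The case $t_2=0$, $p_2\ge n$ of [18] is excluded on purpose. If $Y$ has rank $n$, then $P_y=I$ and $L$ does not depend on $Y$, as observed in [10]. Taking $t_2>0$ removes this degeneracy.

## 3. Test statistics

For general $\phi$, the integrals in (2.1) can be evaluated by simulating $O$. For $\phi(x)=x$, the choice made in [18], they are explicit. We use the following standard moments.

**Proposition 3.1.** *Let $A,B$ be traceless symmetric $N\times N$ matrices, $N\ge3$, and let $S=\operatorname{tr}AOBO^T$. Then $\mathbb E_OS=0$ and*
$$\mathbb E_OS^2=\frac{2\operatorname{tr}A^2\operatorname{tr}B^2}{(N-1)(N+2)},\qquad \mathbb E_OS^3=\frac{8N\operatorname{tr}A^3\operatorname{tr}B^3}{(N-1)(N-2)(N+2)(N+4)}.$$

Consequently, for $\phi(x)=x$,

$$R_n=\sqrt{\frac{(N-1)(N+2)}2}\;\frac{\operatorname{tr}\mathring P_x\mathring P_y}{\|\mathring P_x\|_F\|\mathring P_y\|_F}.\tag{3.1}$$

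The variance condition is automatic for this statistic in the usual asymptotic setting.

**Theorem 3.2.** *Let Assumption 1 hold with entry laws not depending on $n$, and let $p_i/n\to c_i\in(0,\infty)$. For each $i$, assume one of the following:*

- *$t_i=0$ and $c_i<1$;*
- *$t_i>0$ is fixed, $\|\Sigma_i\|$ is bounded, and the spectral distribution of $\Sigma_i$ converges to a law $H_i\ne\delta_0$.*

*Then (3.1) is asymptotically $N(0,1)$ if $\mathbb EW_{11}^4<\infty$. Under Assumption 4, the test that rejects when $R_n>\Phi^{-1}(1-\alpha)$ has size $\alpha+O(1/n)$, uniformly in $\alpha$.*

## 4. The power under alternatives

Consider the model

$$X=\Sigma_1^{1/2}U_1Z,\qquad Y=\Sigma_2^{1/2}U_2Z.\tag{4.1}$$

Here $U_1,U_2$ are nonrandom with orthonormal rows, and $Z$ is $m\times n$ with $m\le2Kn$. The entries of $Z$ are independent and standardized, with sixteenth moments at most $K$. Its columns are identically distributed. The cross-covariance $\Sigma_1^{1/2}U_1U_2^T\Sigma_2^{1/2}$ may have any rank.

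**Theorem 4.1.** *In model (4.1), let Assumption 3 hold, and let Assumption 2(i) hold for $i=1,2$. Then Theorem 2.1(b) remains valid. Put $\Delta_n=\mathbb E(L-\hat\mu)$, $s_n^2=\operatorname{Var}(L-\hat\mu)$ and $\bar\sigma^2=\mathbb E\hat\sigma^2$. If $s_n^2,\bar\sigma^2\ge1/K$, then*
$$\sup_{|x|\le K}\Big|\mathbb P(R_n>x)-\Phi\Big(\frac{\Delta_n-x\bar\sigma}{s_n}\Big)\Big|\le\frac Cn .$$

## Appendix A. Lemmas and proofs

### A.1. Notation and quoted results

Constants $C,c>0$ depend only on $K$, which we enlarge when necessary. When Assumption 4 is not imposed, they may also depend on the entry laws. We may assume that $n$ is large.

Under Assumption 1 let $Z=\binom WV$ and $m=p_1+p_2$, so that $W=U_1Z$ and $V=U_2Z$ with $U_1=(I,0)$ and $U_2=(0,I)$. The letters $\alpha,\beta,\gamma$ index entries of $Z$. We write $e_\alpha$ for a matrix unit, $\partial_\alpha$ for the corresponding derivative, and $Z^{\alpha\to z}$ for $Z$ with entry $\alpha$ replaced by $z$. Put

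$$\mathcal D_k=\sum_{\alpha\text{ in }W}\partial_\alpha^k,\qquad \mathcal D_k'=\sum_{\beta\text{ in }V}\partial_\beta^k,\qquad H^\sharp=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$

We use three published results.

**(Q1)** [16, Theorem 1]. For $\theta>1$ and $b>0$ there are $c,q_0>0$ with the following property. Let $A$ be $q\times p$ with $q\ge\max(q_0,\theta p)$. Suppose its entries are i.i.d. and $\sup_\lambda\mathbb P(|A_{11}-\lambda|\le a)\le1-b$ for some $a>0$. Then $\mathbb P(s_{\min}(A+B)\le ca\sqrt q)\le e^{-cq}$ for every nonrandom $B$.

**(Q2)** [13, Theorem 9]. Take a finite multigraph, with loops allowed. Attach to each vertex an index taking at most $d$ values, and to each edge a matrix of norm at most $1$. Sum the product of the corresponding matrix entries over all indices. The sum has modulus at most $d^{h_0+h_1/2}$, where $h_1$ vertices are joined to some other vertex and $h_0$ are not. Indeed, the exponent in [13] assigns to each connected component either $1$ or half the number of leaves of its tree of two-edge-connected components.

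**(Q3)** The Poincaré inequality on $SO(N)$ [12, Chapter 5]. Let $\partial_\Xi g(O)=\frac d{ds}g(e^{s\Xi}O)|_{s=0}$. If $|\partial_\Xi g|\le\ell\|\Xi\|_F$ for all antisymmetric $\Xi$, then $\operatorname{Var}_Og\le C\ell^2/N$.

### A.2. A smooth version of the statistic

Set

$$M_1=\big(n^{-1/2}WJ,\ t_1^{1/2}\Sigma_1^{-1/2}\big),\qquad M_2=\big(n^{-1/2}VJ,\ t_2^{1/2}\Sigma_2^{-1/2}\big).$$

For a small constant $\delta>0$, the event $\Omega=\{M_iM_i^T\ge\delta^2I,\ i=1,2\}$ satisfies

$$\mathbb P(\Omega^c)\le Ce^{-cn}.\tag{A.1}$$

In case (i) of Assumption 2, the inequality for $M_i$ always holds. In case (ii) with $J=I$, apply (Q1). Its hypothesis holds for every nondegenerate law. It holds uniformly under Assumption 4, by the Paley–Zygmund inequality for the difference of two copies. For centered data, write

$$WJJ^TW^T=\frac1{2n}\sum_j\sum_{i\ne j}(w_i-w_j)(w_i-w_j)^T$$

in terms of the columns $w_i$. Apply (Q1) to each inner sum conditionally on $w_j$, and take a union bound.

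Fix a smooth odd function $\chi$ with $|\chi|\le1$ and $\chi=1$ on $[\delta,\infty)$. Let $C_i$ consist of the first $N$ columns of the upper right block of $\chi(M_i^\sharp)$. Then $\|C_i\|\le1$. On $\Omega$ this block is $(M_iM_i^T)^{-1/2}M_i$, so $C_1^TC_1=P_x$ and $C_2^TC_2=P_y$. Define, for every $Z$,

$$F_O=\operatorname{tr}\phi(C_1OC_2^TC_2O^TC_1^T),\qquad \mu=\mathbb E_OF_O,\qquad S_O=F_O-\mu,\qquad v=\mathbb E_OS_O^2 .$$

Write $S=S_I$. On $\Omega$ we have $(F_I,\mu,v)=(L,\hat\mu,\hat\sigma^2)$.

For orthogonal $R$, replacing $WJ$ by $WJR$ replaces $C_1$ by $C_1R$, and likewise for $V$. This has three consequences.

First, $S$ is even in $W$.

Second, $F_I$, $\mu$ and $v$ are invariant under permutations $\Pi$ of the columns of $Z$. Indeed, $\Pi J=J(J^T\Pi J)$, and $J^T\Pi J$ is orthogonal.

Third, if $V$ is Gaussian, then for every fixed $W$ and $O$,

$$\mathbb E_VS_O=0,\qquad \mathbb E_V(S_O^2-v)=0.\tag{A.2}$$

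To see this, replace $VJ$ by $VJR^T$ with $R\in SO(N)$. This preserves its law, fixes $\mu$ and $v$, and turns $F_O$ into $F_{OR}$. Now average over $R$. The identities (A.2) also hold with $W$ and $V$ exchanged.

### A.3. Derivative estimates

A *word* of length $k$ is a $k$-linear form

$$(H_1,\dots,H_k)\mapsto\operatorname{tr}\big(B_1H^\sharp_{\pi(1)}\cdots B_kH^\sharp_{\pi(k)}\big),$$

where $\pi$ is a permutation and the $B_j$ are complex matrices of size $m+n$ with $\|B_j\|\le1$.

**Lemma A.1.** *For every $Z$, $O$ and $1\le k\le8$, the form $n^{k/2}D^kF_O(Z)$ is an integral of words against a complex measure of total variation at most $C$. The same holds for $S_O$. For $0\le k\le7$, the form $n^{k/2}\partial_\Xi D^kF_O(Z)$ has such a representation, with one additional factor $\Xi$ placed between contractions in each trace.*

*Proof.* Extend $\phi$ to a compactly supported function with $C^9$ norm at most $C$. For $f=\phi$ or $f=\chi$, the derivative $f'$ belongs to the Sobolev space $H^8$. Therefore $f'(x)=\int e^{i\lambda x}\nu(d\lambda)$ with $\int(1+|\lambda|)^7|\nu|(d\lambda)\le C$. For symmetric matrices and $j\le8$, Duhamel's formula gives

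$$D^jf(M)[E_1,\dots,E_j]=\sum_\pi\int(i\lambda)^{j-1}\int e^{i\lambda s_0M}E_{\pi(1)}e^{i\lambda s_1M}\cdots E_{\pi(j)}e^{i\lambda s_jM}\,ds\,\nu(d\lambda).$$

The inner integral is over $s_r\ge0$ with $\sum s_r=1$. The exponentials are unitary.

The matrix $M_i^\sharp$ is affine in $Z$. Its derivative in direction $H$ is $n^{-1/2}\Lambda_i^TH^\sharp\Lambda_i$, where $\Lambda_i$ is the contraction $(x,y,z)\mapsto(U_i^Tx,Jy)$. The matrices $C_i$ and $O$, and all block selections, are contractions. The chain rule, the product rule and cyclicity of the trace give the claims for $F_O$. Averaging over $O$ gives the claim for $S_O$. ∎

**Lemma A.2.** *The following bounds hold for every $Z$, for $G=F_O$ or $G=S_O$, and also with $W$ and $V$ exchanged.*

*(a) $|DG[H]|\le Cn^{-1/2}\|H\|_*$, and for $2\le k\le8$,*
$$|D^kG[H_1,\dots,H_k]|\le Cn^{-k/2}\|H_1\|_F\|H_2\|_F\prod_{j\ge3}\|H_j\|.$$
*In particular, $\|\nabla G\|_F\le C$, and each partial derivative of order $k\in[1,8]$ is $O(n^{-k/2})$.*

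*(b) For every $\beta$ and all $k,l\ge1$ with $k+l\le8$,*
$$\sum_\alpha|\partial_\alpha^k\partial_\beta^lG|\le Cn^{1-(k+l)/2}.$$

*(c) For $k=3,5$,*
$$|\mathcal D_kG|\le Cn^{1-k/2},\qquad |\mathcal D_k(G^2)|\le Cn^{1-k/2}(1+|G|).$$

*(d) For $(k,l)=(3,3),(3,4),(4,3)$,*
$$|\mathcal D_k\mathcal D_l'G|\le \frac Cn,\qquad \big|\mathcal D_k\mathcal D'_l(G^2)-2(\mathcal D_kG)(\mathcal D_l'G)\big|\le\frac{C(1+|G|)}n.$$

*(e) $\|\nabla\mathcal D_4G\|_F\le C/n$.*

*Proof.* It suffices to estimate words and products of two words. Their matrices $B_j$ do not depend on $\alpha$ or $\beta$. Part (a) is Hölder's inequality for Schatten norms.

Write $\alpha=(a,i)$ and $\beta=(b,j)$, with column indices shifted by $m$, so that $e_\alpha^\sharp=e_ae_i^T+e_ie_a^T$. Evaluate a word at $k$ copies of $e_\alpha$ and $l$ copies of $e_\beta$. The result is a sum of $2^{k+l}$ products of entries of contractions. Each product is a graph on the formal vertices $a,i,b,j$, with degrees $k,k,l,l$, where a loop counts twice. If $k,l\ge1$, the cyclic word switches between $\alpha$ and $\beta$ at least twice. Hence at least two *crossing* edges join $\{a,i\}$ to $\{b,j\}$.

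For fixed $\beta$, the squared modulus of the entry on a crossing edge sums over $(a,i)$ to at most $Cn$. Cauchy–Schwarz on two crossing edges gives (b).

In (c), both $a$ and $i$ have odd degree, so they are joined. By (Q2), their sum is $O(n)$. This also applies to a product of two words of total length $k$, which covers the Leibniz expansion for $G^2$.

In (d), a vertex of odd degree is joined to another vertex. A crossing edge also touches each of the two pairs. The exponent in (Q2) is therefore at most $2$ when $(k,l)=(3,3)$, and at most $5/2$ in the other two cases. Multiplying by $n^{-(k+l)/2}$ gives $O(1/n)$. In the Leibniz expansion for $G^2$, every term other than $2\partial_\alpha^kG\,\partial_\beta^lG$ has a factor differentiated in both $\alpha$ and $\beta$. Its graph has the same degrees and a crossing edge, so the same bound applies. An undifferentiated factor contributes $|G|$.

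For (e), evaluate a word at $(e_\alpha,e_\alpha,e_\alpha,e_\alpha,H)$. Merge $H^\sharp$ with its two neighbors into a matrix $B$ with $\|B\|_F\le\sqrt2\|H\|_F$. Each product is bounded by one of $|B_{aa}|,|B_{ii}|,|B_{ai}|,|B_{ia}|$. Its sum over $(a,i)$ is at most $Cn^{3/2}\|H\|_F$. Multiply by $n^{-5/2}$. ∎

**Lemma A.3.** *We have $0\le v\le C$. If $\psi$ is a fixed smooth function and $g=\psi(v)$, then for $1\le k\le6$,*
$$|D^kg[H_1,\dots,H_k]|\le C_\psi\, n^{-(k+1)/2}\|H_1\|_F\prod_{j\ge2}\|H_j\|.\tag{A.3}$$
*If the entries of $Z$ have bounded sixteenth moments, then $\operatorname{Var}g\le C_\psi n^{-2}$.*

*Proof.* For $I\subset\{1,\dots,k\}$, let $F^I$ be the derivative of $F_O$ in the directions $H_j$, $j\in I$. By Lemma A.1,

$$|\partial_\Xi F^I|\le Cn^{-|I|/2}\,\|\Xi\|_F\,\sqrt n\prod_{j\in I}\|H_j\|.$$

If $1\in I$, we may replace $\sqrt n\,\|H_1\|$ by $\|H_1\|_F$. Taking $I=\emptyset$ in (Q3) gives $v\le C$. Moreover,

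$$D^kv[H_1,\dots,H_k]=\sum_I\operatorname{Cov}_O(F^I,F^{I^c}).$$

Cauchy–Schwarz and (Q3) give (A.3) for $g=v$. The chain rule and $\|H\|_F\le\sqrt n\|H\|$ extend it to $\psi(v)$. The variance bound follows from Lemma B.1. ∎

### A.4. Interpolation in both samples

Let $W^0,V^0$ be independent standard Gaussian matrices, independent of $Z$. For $u\in[0,1]$, put $W^u=\sqrt u\,W+\sqrt{1-u}\,W^0$, and define $V^u$ likewise. Set

$$\mathcal R_r(g)=\sum_{\alpha\text{ in }W}\mathbb E\sup_z\frac{|\partial_\alpha^rg(Z^{\alpha\to z})|}{1+|z|},$$

and let $\mathcal R_r'$ be the corresponding sum over $V$.

**Lemma A.4.** *Let $4\le r\le6$ and $\mathbb E|W_{11}|^7\le K$. Suppose that the derivatives of $g$ of orders $1,\dots,r$ grow at most linearly. Then, for every $u\in[0,1]$,*
$$|\mathbb Eg(W^u,V)-\mathbb Eg(W^0,V)|\le C\sup\Big[\sum_{k=3}^{r-1}|\mathbb E\mathcal D_kg|+\mathcal R_r(g)\Big],$$
*where the supremum is over the laws of $(W^s,V)$, $0\le s\le1$.*

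*Proof.* For $0<s<1$,

$$\frac d{ds}\mathbb Eg(W^s,V)=\frac12\sum_\alpha\mathbb E\Big[\Big(\frac{W_\alpha}{\sqrt s}-\frac{W^0_\alpha}{\sqrt{1-s}}\Big)\partial_\alpha g\Big].$$

Let $\kappa_k$ be the cumulants of $W_{11}$. The identity

$$\mathbb E[W_\alpha f(W_\alpha)]=\sum_{k=2}^{r-1}\frac{\kappa_k}{(k-1)!}\mathbb Ef^{(k-1)}(W_\alpha)$$

is exact for polynomials of degree at most $r-2$. By Taylor's formula, it holds in general with error at most $C\sup_z|f^{(r-1)}(z)|/(1+|z|)$. Apply it conditionally to $\partial_\alpha g$. The term $k=2$ cancels the term in $W^0_\alpha$, by Gaussian integration by parts. The remaining terms carry nonnegative powers of $s$. Integrate over $s$. ∎

**Proposition A.5.** *Under Assumptions 1–4,*
$$|\mathbb ES|\le C/n,\qquad|\operatorname{Var}S-\mathbb Ev|\le C/n.$$

*Proof.* All estimates below are uniform in $O$ and in the laws of $(W^u,V^{u'})$, $u,u'\in[0,1]$. Suprema are taken over these laws.

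Let $g=S_O$ or $g=S^2-v$. By (A.2), $\mathbb Eg=0$ if $W$ is Gaussian. Differentiating (A.2) in $W$ shows that $\mathbb E\mathcal D_kg=0$ if $V$ is Gaussian. Apply Lemma A.4 to $g$ in $W$, and to $\mathcal D_kg$ in $V$. This gives

$$|\mathbb Eg|\le C\sup\Big[\sum_{k=3}^5|\mathbb E\mathcal D_kg|+\mathcal R_6(g)\Big],\tag{A.4}$$

$$|\mathbb E\mathcal D_kg|\le C\sup\Big[\sum_{l=3}^{7-k}|\mathbb E\mathcal D_k\mathcal D_l'g|+\mathcal R'_{8-k}(\mathcal D_kg)\Big],\qquad k=3,4.\tag{A.5}$$

*The mean.* Take $g=S_O$. By Lemma A.2(b) and (d), the right side of (A.5) is $O(1/n)$. By parts (a) and (c), $\mathcal R_6(g)=O(1/n)$ and $\mathcal D_5g=O(n^{-3/2})$. Thus $\mathbb ES_O$ and $\mathbb E\mathcal D_4S_O$ are $O(1/n)$.

Lemma B.1 applies to $S_O/n$ by Lemma A.2(a), and to $\mathcal D_4S_O$ by parts (b) and (e). Using also the symmetry between $W$ and $V$, we obtain

$$\mathbb E|S_O|\le C,\qquad \mathbb E|\mathcal D_4S_O|+\mathbb E|\mathcal D_4'S_O|\le C/n.\tag{A.6}$$

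Recall also that $\mathcal D_3S_O$ and $\mathcal D'_3S_O$ are $O(n^{-1/2})$ pointwise.

*The second moment.* Take $g=S_I^2-\mathbb E_OS_O^2$. By the triangle inequality, it suffices to bound the terms obtained by substituting (A.5) into (A.4), with $S_O^2$ in place of $g$. Lemma A.2(c), (d) and (A.6) give

$$|\mathbb E\mathcal D_5(S_O^2)|+|\mathbb E\mathcal D_k\mathcal D_l'(S_O^2)|\le C/n$$

for the three pairs $(k,l)$ that occur. For the remainders, Leibniz's rule and Lemma A.2(a), (b) give

$$|\partial_\alpha^6(S_O^2)|\le Cn^{-3}(1+|S_O|),$$

$$|\partial_\beta^{8-k}\mathcal D_k(S_O^2)|\le Cn^{-3}(1+|S_O|)+Cn^{-(8-k)/2}|\mathcal D_kS_O|.$$

Moving one entry by $z$ changes $S_O$ by at most $Cn^{-1/2}|z|$, and $\mathcal D_kS_O$ by at most $Cn^{(1-k)/2}|z|$. By (A.6) and the pointwise bound on $\mathcal D_3S_O$, each summand of $\mathcal R_6(S_O^2)$ and $\mathcal R'_{8-k}(\mathcal D_k(S_O^2))$ is therefore $O(n^{-3})$. There are $O(n^2)$ summands. Hence $\mathbb E(S^2-v)=O(1/n)$. ∎

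### A.5. Proofs of Theorems 2.1 and 4.1

Fix a smooth $\psi$ with $\psi(y)=\sqrt y$ for $y\ge1/(4K)$, and put $\tau=\psi(v)$. We claim that Theorem B.2 applies, with uniform constants, to $F_I$ and to

$$G_x=S-x\tau,\qquad|x|\le\sqrt n .$$

Its derivative hypothesis follows from Lemma A.2(a) and (A.3). Each of these functions $G$ is invariant under column permutations. So, for $\alpha$ in row $a$,

$$|\mathbb E\partial_\alpha G|=n^{-1}|\mathbb E\,DG[e_a\mathbf 1^T]|\le C/n,$$

because $\|e_a\mathbf 1^T\|_*=\|e_a\mathbf 1^T\|_F=\sqrt n$. This proves the claim.

*Theorem 2.1(b).* Both $L$ and $F_I$ are bounded by $Cn$, and they agree on $\Omega$. By (A.1), their means and variances differ by exponentially small amounts. Also $\operatorname{Var}F_I\le C$, by Lemma B.1 applied to $F_I/n$. The assertion is trivial if $\operatorname{Var}L\le1/n$. Otherwise it follows from Theorem B.2 for $F_I$.

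*Theorem 2.1(a).* Put $\bar\sigma^2=\mathbb Ev$. By (A.1), $\bar\sigma^2\ge1/(2K)$. Lemma A.3 gives

$$\mathbb E\tau=\bar\sigma+O(1/n),\qquad\operatorname{Var}\tau\le Cn^{-2},\qquad \mathbb P\big(v<1/(4K)\big)\le Cn^{-2}.$$

Together with Proposition A.5, this yields

$$\mathbb EG_x=-x\bar\sigma+O\Big(\frac{1+|x|}n\Big),\qquad \sqrt{\operatorname{Var}G_x}=\bar\sigma+O\Big(\frac{1+|x|}n\Big).$$

Thus, for $|x|\le\sqrt n$, Theorem B.2 gives

$$\mathbb P(R_n\le x)=\mathbb P(G_x\le0)+O(n^{-2})=\Phi(y)+O(1/n),\qquad y=\frac{-\mathbb EG_x}{\sqrt{\operatorname{Var}G_x}}.\tag{A.7}$$

Here $|y-x|\le C(1+x^2)/n\le2C$. The mean value theorem and the decay of $\Phi'$ give $|\Phi(y)-\Phi(x)|\le C/n$. The range $|x|>\sqrt n$ follows by monotonicity.

*Theorem 4.1.* Now $\Omega$ is the whole space. Lemmas A.1, A.2(a) and A.3, and permutation invariance, did not use the special form of $U_1,U_2$. Hence the claim above and the proof of (b) remain valid. For $|x|\le K$ we have $\mathbb EG_x=\Delta_n-x\bar\sigma+O(1/n)$ and $\sqrt{\operatorname{Var}G_x}=s_n+O(1/n)$. So (A.7) holds with

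$$|y-y_0|\le C(1+|y_0|)/n,\qquad y_0=(x\bar\sigma-\Delta_n)/s_n.$$

This implies $|\Phi(y)-\Phi(y_0)|\le C/n$. ∎

### A.6. Proofs of Proposition 3.1 and Theorem 2.2

*Proposition 3.1.* The moment $\mathbb E_OS^k$ is a symmetric homogeneous polynomial of degree $k$ in the eigenvalues of $A$, and likewise in those of $B$. The traces vanish, so for $k\le3$ it is a constant multiple of $\operatorname{tr}A^k\operatorname{tr}B^k$. To find the constants, take $A=B=e_1e_1^T-I/N$. Then

$$S=O_{11}^2-\frac1N,\qquad \operatorname{tr}A^2=\frac{N-1}N,\qquad \operatorname{tr}A^3=\frac{(N-1)(N-2)}{N^2}.$$

The formulas follow from $\mathbb E_OO_{11}^{2j}=(2j-1)!!/\prod_{r<j}(N+2r)$. ∎

*Theorem 2.2.* By Proposition 3.1, $\hat\sigma^2$ converges in probability to some $\sigma_\infty^2>0$. By Lemma A.3 and (A.1), the event $\{\hat\sigma^2\ge\sigma_\infty^2/2\}$ has probability $1-O(n^{-2})$. We condition on this event throughout. With $O$ independent and Haar distributed, put

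$$A=\mathring P_x,\qquad B=O\mathring P_yO^T,\qquad U=\frac{\operatorname{tr}AB}{\hat\sigma},\qquad\Gamma=\frac{\|AB-BA\|_F^2}{N\hat\sigma^2}.$$

Since $W$ is Gaussian, $d_K(U)=d_K(R_n)+O(n^{-2})$. By Proposition 3.1, $\mathbb EU=0$, $\mathbb EU^2=1$ and $n\mathbb EU^3\to\kappa\ne0$.

Let $\Xi_{ij}=e_ie_j^T-e_je_i^T$. Direct calculation gives

$$\sum_{i<j}\partial_{\Xi_{ij}}^2U=-2NU,\qquad\sum_{i<j}(\partial_{\Xi_{ij}}U)^2=2N\Gamma.$$

Integration by parts yields $\mathbb E_O[Uf(U)]=\mathbb E_O[\Gamma f'(U)]$. In particular, $\mathbb E_O\Gamma=1$. Since $|\partial_\Xi\Gamma|\le Cn^{-1/2}\|\Xi\|_F$, (Q3) gives $\mathbb E(\Gamma-1)^2\le Cn^{-2}$.

For $M\ge1$, choose $f\in C_c^\infty$ with $f(x)=x^2$ on $[-M,M]$ and $|f'(x)|\le C|x|$. Then

$$\mathbb EU^3=\mathbb E[2U(\Gamma-1)]=\mathbb E[Uf(U)-f'(U)]+\mathbb E[(\Gamma-1)(2U-f'(U))].$$

The function $xf(x)-f'(x)$ has bounded variation and Gaussian mean zero. Therefore

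$$n|\mathbb EU^3|\le C_M\,n\,d_K(U)+C\big(\mathbb EU^21_{\{|U|>M\}}\big)^{1/2}.$$

By Theorem 2.1, $U$ converges weakly to $N(0,1)$. Since $\mathbb EU^2=1$, the variables $U^2$ are uniformly integrable. For large fixed $M$, the last term is below $|\kappa|/2$. The result follows. ∎

### A.7. Proofs of Theorems 2.3 and 3.2

*Theorem 2.3.* By (A.1) we may work with $(S,v)$. Let $h\in C_c^\infty(\mathbb R^2)$ and $g=h(S,v)$. We first prove

$$\mathbb Eg(W,V)-\mathbb Eg(W^0,V)\to0.\tag{A.8}$$

By Carathéodory's theorem, some finitely supported law has the same first four moments as $W_{11}$. Replace the entries of $W$ by such variables, one at a time. Since $|\partial_\alpha^kg|\le Cn^{-k/2}$ for $k\le5$, the total error is at most

$$C\,\mathbb E\big[W_{11}^4\min(1,|W_{11}|/\sqrt n)\big]+Cn^{-1/2}=o(1).$$

We may thus assume in (A.8) that $W_{11}$ is bounded.

For $1\le k\le4$, let $\Theta_k=n^{k-2}\sum_{\alpha\text{ in }W}(\partial_\alpha^kS)^2$. Fix the value of $W$. For Gaussian $V$, (A.2) gives $\mathbb E_V\partial_\alpha^kS=0$, and Lemma A.2(a) gives $\|\nabla\partial_\alpha^kS\|_F^2\le Cn^{-k-1}$. The Gaussian Poincaré inequality then yields $\mathbb E_V\Theta_k\le C/n$.

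By Lemma A.2(a) and (b), $|\partial_\beta^l\Theta_k|\le Cn^{-1-l/2}$ for $l=2,3$. Replacing the entries of a general $V$ by Gaussian ones therefore gives

$$\sup_W\mathbb E_V\Theta_k\le C\,\mathbb E\big[V_{11}^2\min(1,|V_{11}|/\sqrt n)\big]+Cn^{-1/2}=o(1).\tag{A.9}$$

We claim that, pointwise,

$$|\mathcal D_3g|+|\mathcal D_4g|\le Cn^{-1/2}+C\sum_{k=1}^4\Theta_k^{1/2}.\tag{A.10}$$

Each chain rule term in $\partial_\alpha^4g$ is bounded by $Cn^{k/2-2}(|\partial_\alpha^kS|+|\partial_\alpha^kv|)$ for some $1\le k\le4$. Cauchy–Schwarz and (A.3) give the claim for $\mathcal D_4g$. There are three kinds of terms in $\mathcal D_3g$.

- Products of three first derivatives sum to $O(n^{-1/2})$, because the gradients of $S$ and $v$ are bounded.
- Products of a first and a second derivative sum to $O(\Theta_2^{1/2}+n^{-1/2})$, by Cauchy–Schwarz.
- The remaining terms are bounded multiples of $\mathcal D_3S$ and of $\mathcal D_3v=\mathbb E_O\mathcal D_3(S_O^2)$. Both are $O(n^{-1/2})$, by Lemma A.2(c) and $\mathbb E_O|S_O|\le\sqrt v\le C$.

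This proves (A.10). Since $\mathcal R_5(g)=O(n^{-1/2})$, Lemma A.4 with (A.9) and (A.10) proves (A.8).

Now let $W$ be Gaussian, and condition on $V$. By (A.2), $S$ has mean zero and variance $s_V^2=\mathbb E_Wv\le C$. By (A.3) and Lemma B.1, $\operatorname{Var}_Wv\le Cn^{-2}$. Since $S$ is even in $W$, we have $\mathbb E_W\partial_\alpha S=0$. Theorem B.2 gives the conditional bound $d_K(S/s_V)\le C/(ns_V^2)$.

This is $O(n^{-1/2})$ unless $s_V^2<n^{-1/2}$. In that case $S$ and $s_V\xi$ both have second moment below $n^{-1/2}$. Hence, along any subsequence on which $s_V^2$ converges in law to some $v_\infty$, the pair $(S,v)$ converges in law to $(\sqrt{v_\infty}\,\xi,v_\infty)$.

By (A.8), the same convergence holds for the original $W$. In particular $v$ converges in law to $v_\infty$, so $(\sqrt v\,\xi,v)$ has the same limit as $(S,v)$. Every subsequence has a further subsequence of this kind, which proves the theorem. ∎

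*Theorem 3.2.* By Theorems 2.1 and 2.3 and Proposition 3.1, it suffices to show that $N^{-1}\operatorname{tr}\mathring P_x^2$ and $N^{-1}\operatorname{tr}\mathring P_y^2$ have positive limits in probability. Consider $P_x$.

If $t_1=0$, the limit is $c_1(1-c_1)$, by (A.1). If $t_1>0$, the spectral distribution of $n^{-1}X^TX$ converges to the companion Marčenko–Pastur law with parameters $c_1,H_1$ [15]. This law has variance $c_1\int\lambda^2dH_1>0$. By interlacing, $n^{-1}J^TX^TXJ$ has the same limit. The eigenvalues of $P_x$ are the images of its eigenvalues under the bounded, continuous, injective map $\lambda\mapsto\lambda/(\lambda+t_1)$. Their limiting variance is therefore positive. ∎

## Appendix B. A Berry–Esseen theorem for smooth matrix functions

In this appendix $Z$ is $m\times n$ with $m\le2Kn$. Its entries are independent and standardized, with sixteenth moments at most $K$. We use two elementary facts.

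First, let $Q$ be a function of independent elements $\omega_\beta$, and let $Q^\beta$ be its value after $\omega_\beta$ is resampled. If the event $\mathcal A_\beta$ depends only on $\omega_\beta$ and has probability at least $1/2$, then

$$\operatorname{Var}Q\le2\sum_\beta\mathbb E\big[1_{\mathcal A_\beta}(Q^\beta-Q)^2\big].\tag{B.1}$$

Indeed, the variance of $Q$ in $\omega_\beta$ alone does not depend on $\omega_\beta$, and it is at most $\mathbb E[(Q^\beta-Q)^2\mid\omega]$ pointwise. Now apply the Efron–Stein inequality.

Second, let $\epsilon_2,\dots,\epsilon_k$ be independent $m\times n$ matrices of independent random signs, and let $\circ$ denote the entrywise product. Then

$$\sum_\alpha w_\alpha e_\alpha^{\otimes k}=\mathbb E\big[(w\circ\epsilon_2\circ\dots\circ\epsilon_k)\otimes\epsilon_2\otimes\dots\otimes\epsilon_k\big],\qquad\mathbb E\|\epsilon_j\|\le C\sqrt n.\tag{B.2}$$

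**Lemma B.1.** *Let $\ell_\beta=|\partial_\beta g|+|\partial_\beta^2g|+\sup|\partial_\beta^3g|$. If $\sum_\beta\ell_\beta^2\le Cn^{-2}$ everywhere, then $\mathbb E(g-\mathbb Eg)^4\le C'n^{-4}$. The hypothesis holds if $g$ satisfies (A.3) for $k\le3$.*

*Proof.* Assume $\mathbb Eg=0$. On $\{|Z_\beta|\le2\}$, Taylor's formula gives

$$|g(Z^{\beta\to z})-g(Z)|\le C(1+|z|)^3\ell_\beta(Z).$$

By (B.1), $\mathbb Eg^2\le Cn^{-2}$. A second application gives $\operatorname{Var}(g^2)\le C\sum_\beta\mathbb E(g^2\ell_\beta^2+\ell_\beta^4)\le Cn^{-4}$.

Under (A.3), we have $\|\nabla g\|_F\le C/n$ and $|\partial_\beta^3g|\le Cn^{-2}$. Also $|\sum_\beta w_\beta\partial_\beta^2g|\le C\|w\|_F/n$ by (B.2). These three bounds give the hypothesis. ∎

**Theorem B.2.** *Let $G\in C^6(\mathbb R^{m\times n})$ satisfy $|\mathbb E\partial_\alpha G(Z)|\le K/n$ for all $\alpha$, and*
$$|D^kG[H_1,\dots,H_k]|\le Kn^{-k/2}\|H_1\|_F\|H_2\|_F\prod_{j\ge3}\|H_j\|,\qquad2\le k\le6.\tag{B.3}$$
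*If $\sigma^2=\operatorname{Var}G(Z)>0$, then*
$$d_K\big((G-\mathbb EG)/\sigma\big)\le \frac{C}{n\sigma^2}.$$

*Proof.* **Step 1: consequences of (B.3).** Subscripts on $G$ denote partial derivatives. Those of order $k\in[2,6]$ are $O(n^{-k/2})$. Applying (B.2) in both $\alpha$ and $\beta$ gives, at every point,

$$\big\|(\partial_\alpha^k\partial_\beta^lG)_{\alpha,\beta}\big\|\le C/n\qquad(k,l\ge1,\ k+l\le6).\tag{B.4}$$

The same bound holds after the diagonal is deleted. Directly from (B.3),

$$\sum_\gamma G_{\alpha\beta\gamma}^2\le Cn^{-3}.\tag{B.5}$$

Finally, $G_\alpha$ satisfies (A.3) for $k\le3$. Lemma B.1 and the hypothesis on its mean give $\mathbb EG_\alpha^4\le Cn^{-4}$.

**Step 2: Stein's method.** Let $Z',Z''$ be independent copies of $Z$. Let $\theta_\alpha$ be independent Bernoulli variables with parameter $u\in[0,1]$. Put $\tilde Z_\alpha=\theta_\alpha Z_\alpha+(1-\theta_\alpha)Z_\alpha''$, and define $q_\alpha=(a_\alpha,b_\alpha)$ by

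$$a_\alpha=G(Z)-G(Z^{\alpha\to Z'_\alpha}),\qquad b_\alpha=G(\tilde Z^{\alpha\to Z_\alpha})-G(\tilde Z^{\alpha\to Z'_\alpha}).$$

Exchanging $Z_\alpha$ and $Z_\alpha'$ changes the sign of $q_\alpha$. Since $\frac d{du}\mathbb E[g(Z)G(\tilde Z)]=\sum_\alpha\mathbb E[g(Z)b_\alpha]$, we obtain

$$\operatorname{Cov}(g,G)=\frac12\int_0^1\sum_\alpha\mathbb E\big[(g(Z)-g(Z^{\alpha\to Z_\alpha'}))\,b_\alpha\big]\,du.\tag{B.6}$$

Let $Q_1=\sum_\alpha a_\alpha b_\alpha$ and $Q_2=\sum_\alpha a_\alpha|q_\alpha|$. Then $\frac12\int_0^1\mathbb EQ_1\,du=\sigma^2$ and $\mathbb EQ_2=0$.

Put $U=(G-\mathbb EG)/\sigma$ and $U_\alpha=U-a_\alpha/\sigma$. Let $f$ be the bounded solution of

$$f'(w)-wf(w)=1_{\{w\le x\}}-\Phi(x).$$

By [6, Lemma 2.3], $|f'|\le1$, and $wf(w)$ is increasing and bounded by $1$ in modulus. Thus $h(w)=wf(w)+1_{\{w>x\}}$ is increasing, $|h|\le2$, and $|f'(w)-f'(w')|\le|h(w)-h(w')|$. It follows that

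$$\Big|f(U)-f(U_\alpha)-f'(U)\frac{a_\alpha}\sigma\Big|\le\frac{a_\alpha}\sigma\big(h(U)-h(U_\alpha)\big).$$

Insert this in (B.6) with $g=f(U)$, and use $|b_\alpha|\le|q_\alpha|$. The exchange symmetry gives

$$\Big|\mathbb E[Uf(U)]-\frac1{2\sigma^2}\int_0^1\mathbb E[f'(U)Q_1]\,du\Big|\le\frac1{\sigma^2}\int_0^1\mathbb E[h(U)Q_2]\,du.$$

Therefore

$$d_K(U)\le2\sigma^{-2}\sup_u\big(\sqrt{\operatorname{Var}Q_1}+\sqrt{\operatorname{Var}Q_2}\big).$$

Both sums have the form $Q=\sum_\alpha\Psi(q_\alpha)$, where $\Psi$ is positively homogeneous of degree two and has a Lipschitz gradient. It remains to prove $\operatorname{Var}Q\le Cn^{-2}$.

**Step 3: resampling.** Let

$$\omega_\alpha=(Z_\alpha,Z'_\alpha,Z''_\alpha,\theta_\alpha),\qquad\rho_\alpha=1+|Z_\alpha|+|Z_\alpha'|+|Z_\alpha''|.$$

Taylor's formula gives

$$|q_\alpha|\le C\rho_\alpha^2\lambda_\alpha,\qquad\lambda_\alpha=n^{-1}+|G_\alpha(Z^{\alpha\to0})|+|G_\alpha(\tilde Z^{\alpha\to0})|.\tag{B.7}$$

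Here $\lambda_\alpha$ is independent of $\omega_\alpha$. By Step 1 and $|G_{\alpha\alpha}|\le C/n$, we have $\mathbb E\lambda_\alpha^4\le Cn^{-4}$.

We use (B.1) with $\mathcal A_\beta=\{\rho_\beta\le8\}$. A star marks the resampled variables at $\beta$. With $d_{\alpha\beta}=q_\alpha^\beta-q_\alpha$,

$$|Q^\beta-Q|\le|\Psi(q_\beta^\beta)-\Psi(q_\beta)|+\Big|\sum_{\alpha\ne\beta}\nabla\Psi(q_\alpha)\cdot d_{\alpha\beta}\Big|+C\sum_{\alpha\ne\beta}|d_{\alpha\beta}|^2.\tag{B.8}$$

By (B.7), the first term has second moment $O(n^{-4})$. It therefore contributes $O(n^{-2})$ to (B.1).

For the other terms we treat the two coordinates of $q_\alpha$ separately. Let $\zeta=Z$ for the first and $\zeta=\tilde Z$ for the second. In both cases $\zeta$ has the law of $Z$. From now on, $d_{\alpha\beta}$ denotes the corresponding coordinate:

$$d_{\alpha\beta}=\int_{Z'_\alpha}^{Z_\alpha}\int_{\zeta_\beta}^{\zeta_\beta^*}G_{\alpha\beta}(\zeta^{\alpha\to x,\ \beta\to y})\,dy\,dx.\tag{B.9}$$

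**Step 4: the linear term.** Let $w_\alpha$ be the corresponding coordinate of $\nabla\Psi(q_\alpha)$, so that $|w_\alpha|\le C\rho_\alpha^2\lambda_\alpha$. Expand the integrand of (B.9) about $\zeta$ to order three. On $\mathcal A_\beta$,

$$d_{\alpha\beta}=\sum_{k,l\ge1,\ k+l\le5}x_{\alpha k}\,y_{\beta l}\,\partial_\alpha^k\partial_\beta^lG(\zeta)+O\big(n^{-3}\rho_\alpha^5(\rho_\beta^*)^5\big),$$

where

$$x_{\alpha k}=\frac{(Z_\alpha-\zeta_\alpha)^k-(Z'_\alpha-\zeta_\alpha)^k}{k!},\qquad y_{\beta l}=\frac{(\zeta_\beta^*-\zeta_\beta)^l}{l!}.$$

We have $|x_{\alpha k}|\le C\rho_\alpha^4$, and $|y_{\beta l}|\le C(\rho^*_\beta)^4$ on $\mathcal A_\beta$. The variable $\rho_\beta^*$ is independent of all unstarred variables. By (B.4), each pair $(k,l)$ contributes to (B.1) at most

$$C\,\mathbb E\sum_\beta\Big(\sum_{\alpha\ne\beta}w_\alpha x_{\alpha k}\partial_\alpha^k\partial_\beta^lG(\zeta)\Big)^2\le\frac C{n^2}\sum_\alpha\mathbb E\rho_\alpha^{12}\,\mathbb E\lambda_\alpha^2\le\frac C{n^2}.$$

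By Minkowski's inequality, $\mathbb E(\sum_\alpha\rho_\alpha^7\lambda_\alpha)^2\le Cn^2$. So the Taylor remainder contributes at most $Cn^2\cdot n^{-6}\cdot n^2=Cn^{-2}$.

**Step 5: the quadratic term.** Put

$$\eta_{\alpha\beta}=n^{-2}+|G_{\alpha\beta}|+|G_{\alpha\alpha\beta}|+|G_{\alpha\beta\beta}|.$$

By (B.4), $\sum_\alpha\eta_{\alpha\beta}^2\le Cn^{-2}$ everywhere.

Fix $\alpha,\gamma\ne\beta$, possibly equal, and let $\rho=\rho_\alpha+\rho_\gamma+\rho_\beta+\rho_\beta^*$. Obtain $\bar\zeta$ from $\zeta$ by replacing its entries at $\alpha,\beta,\gamma$ by fresh independent copies. Then $\bar\zeta$ has the law of $Z$ and is independent of $\rho$.

Consider the event that the fresh copies all lie in $[-2,2]$. It has probability at least $(3/4)^3$ and is independent of $(d_{\alpha\beta},d_{\gamma\beta})$. On this event, a first-order expansion of (B.9) about $\bar\zeta$ gives

$$|d_{\alpha\beta}|\le C\rho^4\big(\eta_{\alpha\beta}+|G_{\alpha\beta\gamma}|\big)(\bar\zeta),$$

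and similarly for $d_{\gamma\beta}$. Since $\mathbb E\rho^{16}\le C$,

$$\mathbb E[d_{\alpha\beta}^2d_{\gamma\beta}^2]\le C\,\mathbb E\big[(\eta_{\alpha\beta}^2+G_{\alpha\beta\gamma}^2)(\eta_{\gamma\beta}^2+G_{\alpha\beta\gamma}^2)\big],$$

where the functions on the right are evaluated at $Z$. Summing over $\alpha,\gamma$ and using (B.5), we obtain

$$\mathbb E\Big(\sum_{\alpha\ne\beta}d_{\alpha\beta}^2\Big)^2\le C(n^{-4}+n^{-5}+n^2n^{-6})\le Cn^{-4}.$$

Thus the last term of (B.8) also contributes $O(n^{-2})$ to (B.1). Hence $\operatorname{Var}Q\le Cn^{-2}$, uniformly in $u$. ∎

## References

[1] Bao, Z. and He, Y. (2023). Quantitative CLT for linear eigenvalue statistics of Wigner matrices. *Ann. Appl. Probab.* **33**. arXiv:2103.05402.

[2] Bao, Z., Hu, J., Xu, X. and Zhang, X. (2024). Spectral statistics of sample block correlation matrices. *Ann. Statist.* **52**. arXiv:2207.06107.

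[3] Berezin, S. and Bufetov, A. I. (2019). On the rate of convergence in the central limit theorem for linear statistics of Gaussian, Laguerre, and Jacobi ensembles. arXiv:1904.09685.

[4] Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**.

[5] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143**.

[6] Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

[7] Cui, J., Hu, J., Bai, Z. and Hu, G. (2025). On the rate of convergence in the CLT for LSS of large-dimensional sample covariance matrices. arXiv:2506.02880.

[8] Lachièze-Rey, R. and Peccati, G. (2017). New Berry–Esseen bounds for functionals of binomial point processes. *Ann. Appl. Probab.* **27**.

[9] Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* **15**.

[10] Li, H. (2026). Adaptable regularized CCA tests for independence of high-dimensional random vectors. arXiv:2607.10500.

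[11] Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* **37**.

[12] Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge Univ. Press.

[13] Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* **262**. arXiv:0909.4277.

[14] Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* **47**.

[15] Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55**.

[16] Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.* **212**. arXiv:1409.7975.

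[17] Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* **8**.

[18] Yang, Y. and Pan, G. (2015). Independence test for high dimensional data based on regularized canonical correlation coefficients. *Ann. Statist.* **43** 467–500.

[19] Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* **48**.
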